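\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{Def}{Definition}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Assum}{Assumption}[section]
\newtheorem{prob}{Problem}
\newproof{pf}{Proof}
\DeclareMathOperator{\tr}{tr}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cI}{\mathsf{I}}
\newcommand{\cW}{\mathsf{W}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\cN}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\begin{frontmatter}

\title{Accuracy limits for cascades of identical modules with correlated excitations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cascade with $n$ nodes, identical modules and equal sensor noise is to be identified with every node either excited or measured. For independent white excitations, Mapurunga and Bazanella proved that mirrored patterns are equally accurate, and they recommended exciting the first half of the nodes. We determine how far the trace of the asymptotic covariance can be lowered by correlated excitations, whose design may depend on the true module.
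For all-pass modules and unit power per excitation, the trace of the recommended experiment tends to a positive constant. The optimal trace instead decays as $n^{-1/3}$, with an explicit constant, and requires about $1.70\,n^{2/3}$ excited nodes. If the power limit is placed on the node signals, we solve the all-pass problem exactly for every $n$: about $\sqrt{n/2}$ final nodes should be measured.
For every fixed stable rational module we find the order of the optimal trace under both limits. In particular, correlating white excitations gains a factor $O(n^{1/3})$, and only a bounded factor unless the peak gain is one. If the module may depend on $n$, the supremum of this factor is at most $n-1$, and for odd $n$ it is at least $(n-1)/2$.
\end{abstract}

\begin{keyword}
Dynamic Networks, Network Identification, Variance Analysis, Input Design.
\end{keyword}
\end{frontmatter}

\section{Introduction}

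Models of interconnected systems are estimated from experiments in which some nodes receive known signals and some nodes carry sensors \citep{VdH13}. The two node sets form an excitation and measurement pattern (EMP). In a cascade, the smallest EMPs that make all modules identifiable excite the source, measure the sink, and do exactly one of the two at every other node \citep{BGH19}. These minimal EMPs use the same number of devices, yet their accuracy can be very different.

\citet{WHM09} analyzed the variance of cascade estimates when only the source is excited. Different EMPs were compared by \citet{MB21a} for modules of the form $\theta q^{-1}$. Our starting point is the extension to rational modules in \citet{MB21b}. For identical modules and uniform signal-to-noise ratios, that paper proves that an EMP and its mirror image give the same trace of the covariance matrix. It also proves, for four and five nodes, that exciting the first two nodes is better than exciting the source alone. From these results and from simulations it draws a guideline: excite the first half of the nodes and measure the rest.

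Both comparisons take the excitations to be independent and white, a restriction that the experimenter is free to drop. The design of input spectra for given actuators and sensors is classical \citep{GP77}. For multivariable plants, \citet{RHH09} give closed forms that are asymptotic in the model order, and \citet{MMB17} optimize cross-spectra numerically under input and output power limits. The growth of experimental effort with model size is discussed by \citet{Hj09}. Recently \citet{BLK26} studied the placement of drives in feed-forward chains under another criterion, the fraction of Fisher information retained by local driving. We know of no earlier work that determines the accuracy attainable in a cascade when the minimal EMP and the cross-spectra are chosen together.

We solve this joint problem for identical modules and equal sensor noise, with lower bounds over all minimal EMPs and experiments that match them. For all-pass modules the constants are sharp, and neither the guideline nor the mirror property survives. A limit on the power of each excitation calls for order $n^{2/3}$ excitations. A limit on the power of each node signal calls for order $n^{1/2}$ measurements. For any other fixed stable rational module the bounds match up to constant factors, and they show exactly when correlation brings an unbounded improvement over independent white excitations.

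Section \ref{sec:problem} states the problem. Section \ref{sec:allpass} treats all-pass modules and Section \ref{sec:general} treats general modules. Section \ref{sec:fixed} bounds the improvement for a given number of nodes. Section \ref{sec:num} gives some numerical values, and Section \ref{sec:concl} concludes.

\section{Problem statement}\label{sec:problem}

The network has $n\ge3$ nodes and obeys
\begin{equation}
w_1=r_1,\qquad w_{k+1}=G(q,\theta_k)w_k+r_{k+1},\qquad y_j=w_j+e_j\quad(j\in\C).
\end{equation}
Here $q$ is the forward shift, $\C$ is the set of measured nodes, and $r_i=0$ outside the set $\B$ of excited nodes. Module $k$ joins node $k$ to node $k+1$.

\begin{Def}
A \emph{minimal EMP} is a partition $(\B,\C)$ of $\{1,\dots,n\}$ with $1\in\B$ and $n\in\C$. We write $m=|\B|$ and $p=|\C|$. The EMP is \emph{split} if $\B=\{1,\dots,m\}$, and \emph{balanced} if moreover $m=\lfloor n/2\rfloor$. Its \emph{mirror} excites the nodes $n+1-j$, $j\in\C$. A \emph{link} is a pair $(i,j)\in\B\times\C$ with $i<j$, and its length is $j-i$.
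\end{Def}

The following assumptions hold throughout.

\begin{Assum}\label{as:G}
The parameters $\theta_k\in\mathbb R^d$ are estimated separately and have the same true value $\theta^0$. The module $G=G(q,\theta^0)\not\equiv0$ and the entries of its gradient $G'$ with respect to $\theta$ are real, rational, proper and stable. The entries of $G'$ are linearly independent.
\end{Assum}

\begin{Assum}\label{as:noise}
The noises $e_j$ are Gaussian and white with unit variance, and are independent of each other and of the excitations. The excitations are known, zero-mean, jointly stationary signals with spectral density matrix $\Phi$.
\end{Assum}

We identify a filter with its frequency response and write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. The power of a signal is denoted by $\|\cdot\|^2$, so that $\|\sum_iH_ir_i\|^2=\int\sum_{i,i'}H_i\Phi_{ii'}\overline{H_{i'}}$. The indices $i,i'$ always range over $\B$.

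\begin{Def}
We consider four classes of excitations.
\begin{itemize}
\item[$\cI$:] independent and white, $\Phi=I$;
\item[$\cW$:] white but possibly correlated, $\Phi_{ii}\equiv1$ for all $i$;
\item[$\cE$:] limited excitation power, $\|r_i\|\le1$ for all $i$;
\item[$\cN$:] limited node power, $\|w_k\|\le1$ for all $k$.
\end{itemize}
The only \emph{admissible} scalar spectrum for $\cI$ and $\cW$ is $\varphi\equiv1$. For $\cE$ and $\cN$, every even $\varphi\ge0$ with $\int\varphi\le1$ is admissible.
\end{Def}

Class $\cI$ is the setting of \citet{MB21b}, and $\cI\subset\cW\subset\cE$. In $\cW$ every actuator delivers the same spectrum as in $\cI$.

Let $M$ be the information matrix per sample. Then $P=M^{-1}$ is the normalized asymptotic covariance of the prediction error estimate \citep{Lj99}. We put $\tr P=\infty$ if $M$ is singular, and we assume that $M$ is invertible when proving lower bounds.

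\begin{prob}
For each class $X$, find the infimum $J_n^X$ of $\tr P$ over all minimal EMPs and all excitations in $X$, and find the EMPs that approach it.
\end{prob}

As usual in optimal input design, the excitations may depend on $\theta^0$.

Write a perturbation of the parameters as $\delta_k=x_{k+1}-x_k$, with $x_1,\dots,x_n\in\mathbb R^d$, and let $Q=\delta^TM\delta$. Differentiating the predictor and substituting $w_k=\sum_{i\le k}G^{k-i}r_i$ gives
\begin{align}
Q&=\sum_{j\in\C}\Big\|\sum_{k<j}\delta_k^TG'G^{j-k-1}w_k\Big\|^2\label{eq:Qw}\\
&=\sum_{j\in\C}\Big\|\sum_{i<j}(x_j-x_i)^TG'G^{j-i-1}r_i\Big\|^2.\label{eq:Qr}
\end{align}
For diagonal $\Phi$ this is the energy of a weighted graph on the links, as in the electrical view of block designs \citep{BC09}. The $k$th diagonal block $P_k$ of $P$ satisfies
\begin{equation}\label{eq:var}
v^TP_kv=\sup_\delta\,\{2v^T\delta_k-Q\}=\sup_{\delta\ne0}\frac{(v^T\delta_k)^2}{Q}.
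\end{equation}
Hence bounds $Q\ge\beta_k|\delta_k|^2$, with all $\beta_k>0$, imply $\tr P_k\le d/\beta_k$.

In the other direction, fix a unit vector $u$. Let $D_k$ be the value of $Q$ when $x_k=u$ and all other $x_l$ vanish. By \eqref{eq:var}, each module adjacent to node $k$ contributes at least $1/D_k$ to the trace. A module has two ends, so
\begin{equation}\label{eq:node}
\tr P\ge\frac12\sum_{k=1}^n\frac1{D_k}.
\end{equation}

Most of our experiments are built as follows. Let $g=|G|$ and $U=G/g$, which is defined at all but finitely many frequencies. For a real positive semidefinite matrix $K$ indexed by $\B$, the matrix
\begin{equation}\label{eq:design}
\Phi_{ii'}=\varphi\,K_{ii'}\,U^{i-i'}
\end{equation}
is a valid spectral density. The factor $U^{i-i'}$ compensates the phase of the modules, as in beamforming. With $f_k=x_k^TG'$, formula \eqref{eq:Qr} becomes
\begin{equation}\label{eq:QK}
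Q=\int\varphi\sum_{j\in\C}\sum_{i,i'<j}K_{ii'}\,g^{2j-i-i'-2}(f_j-f_i)\overline{(f_j-f_{i'})}.
\end{equation}

Lower bounds for $\cE$ also cover feedback. Consider a finite experiment that starts at rest and chooses the excitations from past measurements, each with expected average power at most one. Its Fisher information is \eqref{eq:Qr} with powers replaced by expected energies. Extending the excitations by zero and summing over all times can only increase these energies. By Parseval's identity, the information per sample is therefore at most \eqref{eq:Qr} with $\Phi$ equal to the expected periodogram, which lies in $\cE$.

\section{Cascades of all-pass modules}\label{sec:allpass}

In this section $g\equiv1$, and the parametrization is arbitrary. The simplest instance is $G(q,\theta)=\theta q^{-1}$ with $\theta^0=1$. We first separate the choice of the frequency content from the choice of the correlations. Put
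\[
A_\varphi=\int\varphi\operatorname{Re}(G'G'^*),\qquad a_X=\inf_{\varphi\text{ admissible}}\tr A_\varphi^{-1}.
\]
Thus $a_X$ is the optimal trace for one isolated module, and it does not depend on $n$. For a real $K\succeq0$ and $\xi\in\mathbb R^n$ define
\begin{gather*}
F_K(\xi)=\sum_{j\in\C}\sum_{i,i'<j}K_{ii'}(\xi_j-\xi_i)(\xi_j-\xi_{i'}),\qquad s_k=\sum_{i,i'\le k}K_{ii'},\\
V_k=\sup_\xi\,\{2(\xi_{k+1}-\xi_k)-F_K(\xi)\},\qquad V(K)=\sum_{k=1}^{n-1}V_k .
\end{gather*}
As in \eqref{eq:var}, $V_k\ge(\xi_{k+1}-\xi_k)^2/F_K(\xi)$. We call $K$ \emph{feasible} for $\cW$ and $\cE$ if all $K_{ii}\le1$, and feasible for $\cN$ if all $s_k\le1$.

\begin{Theo}\label{th:sep}
Let $G$ be all-pass and let $X\in\{\cW,\cE,\cN\}$. For every minimal EMP,
\[
\inf_{\Phi\in X}\tr P=a_X\inf_{K\text{ feasible}}V(K).
\]
\end{Theo}
\begin{pf}
For the excitations \eqref{eq:design}, formula \eqref{eq:QK} shows that $M$ is the Kronecker product of the matrix of $F_K$, written in the increments of $\xi$, with $A_\varphi$. Hence $\tr P=V(K)\tr A_\varphi^{-1}$. Moreover $\Phi_{ii}=\varphi K_{ii}$ and $\|w_k\|^2=s_k\int\varphi$. In class $\cW$ we first raise the diagonal of $K$ to one, which cannot increase $V(K)$. This proves ``$\le$''.

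For the converse we start with the first-order condition behind the classical equivalence theorem \citep{Pu06}. The closure of the set of admissible $A_\varphi$ is compact and convex, so $\tr A^{-1}$ attains the value $a=a_X$ on it at some $A_*\succ0$. Let $Y=A_*^{-1}$. The derivative of $\tr A^{-1}$ at $A_*$ towards any admissible $A_\varphi$ is nonnegative, that is,
\begin{equation}\label{eq:equiv}
\int\varphi\,|YG'|^2=\tr(YA_\varphi Y)\le\tr Y=a .
\end{equation}
Given $\Phi\in X$, define the positive semidefinite matrix
\begin{equation}\label{eq:KofPhi}
K_{ii'}=a^{-1}\operatorname{Re}\int|YG'|^2\,G^{i'-i}\,\Phi_{ii'}.
\end{equation}
Then $aK_{ii}$ and $as_k$ are the integrals of $|YG'|^2$ against the spectra of $r_i$ and $w_k$, respectively. So $K$ is feasible by \eqref{eq:equiv}.

Let $\ee_1,\ee_2,\dots$ denote coordinate vectors. Apply the first formula in \eqref{eq:var} with $v=\ee_\mu$ and $x_l=\xi_lY\ee_\mu$, and sum over $\mu=1,\dots,d$. By \eqref{eq:Qr} the values of $Q$ add up to $aF_K(\xi)$. Thus $\tr P_k\ge2a(\xi_{k+1}-\xi_k)-aF_K(\xi)$ for all $\xi$, and $\tr P\ge aV(K)$.\qed
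\end{pf}

For a split EMP and $K\succ0$, the quantity $V(K)$ has a closed form. In $\mathbb R^m$ let $b_k=\ee_k-\ee_{k+1}$ for $k<m$, let $b_m=\ee_m$, and put $T=\sum_{k\le m}b_kb_k^T$. Add a constant to $\xi$ so that its restriction $v$ to $\B$ satisfies $\one^TKv=0$. Then
\[
F_K(\xi)=s_m\sum_{j\in\C}\xi_j^2+p\,v^TKv .
\]
Under this constraint, the maximum of $2b^Tv-v^TKv$ is $b^TK^{-1}b-(\one^Tb)^2/s_m$. Therefore $V_k=b_k^TK^{-1}b_k/p$ for $k<m$, and $V_k=2/s_m$ for $k>m$, while $V_m=1/s_m+(b_m^TK^{-1}b_m-1/s_m)/p$. In total,
\begin{equation}\label{eq:split}
V(K)=\frac{2p-1-1/p}{s_m}+\frac{\tr(TK^{-1})}{p}.
\end{equation}
For the balanced EMP, $V(I)\to4$. The trace of the experiment recommended by \citet{MB21b} thus tends to $4a_\cW$.

\subsection{Limited excitation power}

\begin{Theo}\label{th:exc}
Let $G$ be all-pass and let $X\in\{\cW,\cE\}$. Every minimal EMP and every excitation in $X$ satisfy
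\begin{equation}\label{eq:lower}
\tr P\ge\frac{a_X}{p}\left(\frac{\sqrt2\,(p-m)_+}{m}+\frac{4\,(m-3)_+}{\pi\sqrt m}\right)^2,
\end{equation}
where $z_+=\max(z,0)$. With $\mu_*=(\pi^2/2)^{1/3}\approx1.70$, as $n\to\infty$,
\[
J_n^X\sim\frac{18}{\mu_*^2}\,a_X\,n^{-1/3}.
\]
Every sequence of experiments with $\tr P\sim J_n^X$ has $m\sim\mu_*n^{2/3}$. The asymptotic value is attained by split EMPs and the excitations \eqref{eq:design} with $\tr A_\varphi^{-1}\to a_X$ and
\begin{equation}\label{eq:Kopt}
K_{ii'}=\frac13+\frac{2}{3\,(1-4(i-i')^2)}.
\end{equation}
\end{Theo}
\begin{pf}
By Theorem \ref{th:sep} it suffices to study $V(K)$. Let $K$ be feasible with $V(K)<\infty$, so that $F_K$ is positive on nonconstant vectors. Put
\[
\rho=\frac1{pm^2}\sum_{j\in\C}s_j\in(0,1].
\]
Write $V(K)=V^{\C}+V^{\B}$, where $V^{\C}$ collects the modules with both ends measured. We show that $V^{\C}$ requires $\rho$ to be large and $V^{\B}$ requires it to be small.

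At least $p-m$ modules have both ends measured. For each of them $s_k=s_{k+1}$, and $\xi=\ee_{k+1}-\ee_k$ gives $V_k\ge2/s_{k+1}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:VC}
\rho\,V^{\C}\ge\frac{2(p-m)_+^2}{pm^2}.
\end{equation}

Now restrict $\xi$ to vectors supported on $\B$. Let $S\succ0$ and $L$ be the $m\times m$ matrices of the forms $F_K(\xi)$ and $\sum_k(\xi_{k+1}-\xi_k)^2$ on this subspace. Restricting the suprema that define the $V_k$ gives $V^{\B}\ge\tr(LS^{-1})$. Also $\tr S\le mp$ and $\one^TS\one=\rho pm^2$. With $\Pi=I-\one\one^T/m$, the Cauchy--Schwarz inequality for the trace yields
\begin{equation}\label{eq:CS}
\big(\tr L^{1/2}\Pi\big)^2\le\tr(LS^{-1})\,\tr(\Pi S\Pi)\le(1-\rho)\,mp\,V^{\B}.
\end{equation}
Deleting the row and column of node 1 from $L$ leaves a direct sum of tridiagonal blocks with entries $(-1,2,-1)$. A block of size $b$ has eigenvalues $4\sin^2\frac{l\pi}{2b+2}$, $l=1,\dots,b$. Their square roots add up to
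\[
\cot\frac{\pi}{4b+4}-1\ \ge\ \frac{4b+4}{\pi}-\frac{\pi}{16}-1\ \ge\ \frac{4b}{\pi},
\]
where we used $\cot z\ge1/z-z/2$ for $0<z\le\pi/8$. By eigenvalue interlacing, $\tr L^{1/2}\ge4(m-1)/\pi$. Since $L\preceq4I$, we get $\tr L^{1/2}\Pi\ge\tr L^{1/2}-2\ge4(m-3)/\pi$. Then \eqref{eq:CS} gives
\begin{equation}\label{eq:VB}
(1-\rho)V^{\B}\ge\frac{16(m-3)_+^2}{\pi^2mp}.
\end{equation}
Finally $\sqrt{\rho V^{\C}}+\sqrt{(1-\rho)V^{\B}}\le\sqrt{V(K)}$, so \eqref{eq:VC} and \eqref{eq:VB} prove \eqref{eq:lower}.

Suppose that $\tr P=O(n^{-1/3})$ along a sequence of experiments, and write $m=\mu n^{2/3}$. The second term in \eqref{eq:lower} keeps $\mu$ bounded. The first term then keeps $\mu$ away from zero. Hence
\[
n^{1/3}\tr P\ge(1+o(1))\,a_X\big(\sqrt2/\mu+4\sqrt\mu/\pi\big)^2 .
\]
The square has a unique minimum, equal to $18/\mu_*^2$, at $\mu=\mu_*$.

It remains to attain this value. The matrix $K^0_{ii'}=1/(1-4(i-i')^2)$ is the Toeplitz matrix with symbol $\chi(\omega)=\frac\pi2|\sin(\omega/2)|$. That is, $v^TK^0v=\int\chi|\hat v|^2$, where $\hat v$ is the Fourier transform of $v$. In particular $K^0\succ0$. Applying the Cauchy--Schwarz inequality to $b^Tv=\int\hat b\,\overline{\hat v}$ gives
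\[
b^T(K^0)^{-1}b\le\int|\hat b|^2/\chi .
\]
For $b=b_k$ with $k<m$, the integral equals $16/\pi^2$. For $b=\ee_m-\one/m$ it is $O(\log m)$, because $|\hat b|\le\min(2,m|\omega|)$.

The matrix \eqref{eq:Kopt} is $K=\frac13\one\one^T+\frac23K^0$. It has unit diagonal and satisfies $s_m\ge m^2/3$, $K^{-1}\preceq\frac32(K^0)^{-1}$ and $\one^TK^{-1}\one\le3$. So \eqref{eq:split} gives
\[
V(K)\le\frac{6p}{m^2}+\frac{24m}{\pi^2p}+O\Big(\frac{\log m}{p}\Big).
\]
For $m\sim\mu_*n^{2/3}$ the right side is $(18/\mu_*^2+o(1))\,n^{-1/3}$.\qed
\end{pf}

The improvement requires changing the pattern as well as the signals. By \eqref{eq:lower}, any EMP with $m\sim n/2$ has $\tr P\ge(16/\pi^2-o(1))a_X$, whatever excitations in $X$ it uses. The mirror property also fails. The mirror of an optimal EMP has $p\sim\mu_*n^{2/3}$, so by \eqref{eq:lower} its trace is at least of order $n^{1/3}$. It loses a factor at least of order $n^{2/3}$, even with excitations designed for it.

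\subsection{Limited node power}

Adding excitations in phase produces large node signals. When these are limited, correlation is useful for the opposite purpose: each excitation can cancel the signal arriving from upstream.

\begin{Theo}\label{th:nodepower}
Let $G$ be all-pass and $1\le p\le n-1$. In class $\cN$, the infimum of $\tr P$ over the minimal EMPs with $p$ measurements is
\begin{equation}\label{eq:exact}
a_\cN\Big(2p-2+\frac{n-1}{p}\Big).
\end{equation}
It is approached by the split EMP with $r_1=\zeta_1$ and $r_i=\zeta_i-G\zeta_{i-1}$, where the $\zeta_i$ are independent with a common spectrum $\varphi$ and $\tr A_\varphi^{-1}\to a_\cN$. Hence the best $p$ is the floor or the ceiling of $\sqrt{(n-1)/2}$, and $J_n^\cN\sim2a_\cN\sqrt{2n}$. In contrast, mutually uncorrelated excitations in $\cN$ give $\tr P\ge a_\cN\,n/4$ for every minimal EMP.
\end{Theo}
\begin{pf}
The stated excitations are \eqref{eq:design} with $K=T$. For this matrix all $s_k$ equal one, and \eqref{eq:split} gives $V(T)=2p-1+(m-1)/p$. This is the bracket in \eqref{eq:exact}.

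Now take any minimal EMP and any feasible $K$. Let $\one_{>k}$ be the indicator vector of $\{k+1,\dots,n\}$. Using $s_k\le1$, we test module $k$ as follows.
\[
\begin{array}{ccccc}
k&k+1&\xi&F_K(\xi)\le&V_k\ge\\ \hline
\B&\B&\one_{>k}&p&1/p\\
\B&\C&\ee_{k+1}&1&1\\
\C&\B&p^{-1}\one_{>k}-\ee_k&1+1/p&1+1/p\\
\C&\C&\ee_{k+1}-\ee_k&2&2
\end{array}
\]
Each module thus costs $1$ for every measured end, plus $1/p$ if its downstream end is excited. Summing gives $V(K)\ge2p-1+(m-1)/p$, and Theorem \ref{th:sep} proves \eqref{eq:exact}.

For uncorrelated excitations the matrix \eqref{eq:KofPhi} is diagonal, with $\sum_iK_{ii}=s_n\le1$. We have $F_K(\ee_i)\le pK_{ii}$ for $i\in\B$ and $F_K(\ee_j)\le1$ for $j\in\C$. The argument for \eqref{eq:node} then gives $V(K)\ge\frac12(m^2/p+p)\ge(m^2+p^2)/(2n)\ge n/4$.\qed
\end{pf}

Each of the two designs uses the resource that its class leaves free, and this is unavoidable. Suppose that we impose both $\|r_i\|^2\le1$ and $\|w_k\|^2\le n/2$, as in the balanced experiment. The matrix \eqref{eq:KofPhi} then has $F_K(\ee_k)\le n$ for all $k$, so $\tr P\ge a_\cE/2$.

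\section{The general case}\label{sec:general}

We now allow any module that satisfies Assumption \ref{as:G}. The constants $c,C>0$ may depend on $G$ and $G'$, but not on $n$ or on the experiment. The symbol $\asymp$ means equality up to such constants for large $n$.

Two numbers determine the answer. The first is the peak gain $\gamma=\max_\omega g$. The second measures how well the parameters can be seen near the peak. Let $h=g/\gamma$.

\begin{Def}\label{def:alpha}
If $h\equiv1$, put $\alpha=0$. Otherwise the analytic function $1-h^2\ge0$ has finitely many zeros $\omega_\ell$ modulo $2\pi$, of even orders $2\nu_\ell$. For $u\in\mathbb R^d\setminus\{0\}$, let $\sigma_\ell(u)\ge0$ be the order to which $u^TG'$ vanishes at $\omega_\ell$. Put
\[
\alpha=\max_{u\ne0}\,\min_\ell\frac{2\sigma_\ell(u)+\iota}{2\nu_\ell},
\]
where $\iota=1$ for the classes $\cI,\cW$ and $\iota=0$ for the classes $\cE,\cN$.
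\end{Def}

The maximum exists because the functions $u^TG'$ are nonzero and rational of bounded degree.

\begin{Lem}\label{lem:peak}
Fix one of the four classes.
\begin{enumerate}
\item[(i)] There is a unit vector $u$ such that, for all admissible $\varphi$ and all $l\ge1$,
\[
\int\varphi\,h^{2(l-1)}|u^TG'|^2\le Cl^{-\alpha}.
\]
If $b\in\{1,2\}$ and $\alpha\ge b$, then $(1-h)^{-b}|u^TG'|^2$ is bounded.
\item[(ii)] Let $\Omega_n=\{\omega:h\ge1-1/n\}$. For large $n$ there is an admissible $\varphi_n$ such that, for all $v\in\mathbb R^d$,
\[
\int_{\Omega_n}\varphi_n|v^TG'|^2\ge cn^{-\alpha}|v|^2 .
\]
\end{enumerate}
\end{Lem}
\begin{pf}
If $h\equiv1$, take any $u$ and $\varphi_n\equiv1$. Assume from now on that $h\not\equiv1$.

(i) Let $u$ attain the maximum in Definition \ref{def:alpha}, and write $\tau=\omega-\omega_\ell$. Near $\omega_\ell$ we have
\[
h^{2(l-1)}|u^TG'|^2\le C\tau^{2\sigma_\ell}\exp(-cl\tau^{2\nu_\ell}).
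\]
The right side has integral $O(l^{-(2\sigma_\ell+1)/(2\nu_\ell)})$ and maximum $O(l^{-\sigma_\ell/\nu_\ell})$. We use the first bound if $\iota=1$ and the second if $\iota=0$. Away from the peaks the decay is exponential.

If $\alpha\ge b$, then $2\sigma_\ell+\iota\ge2b\nu_\ell$ for every $\ell$. By parity $\sigma_\ell\ge b\nu_\ell$, which gives the boundedness.

(ii) For a small fixed $c_0$ and large $n$, the intervals $I_\ell$ with centers $\omega_\ell$ and radii $\epsilon_\ell=c_0n^{-1/(2\nu_\ell)}$ are disjoint and lie in $\Omega_n$. If $\iota=1$, take $\varphi_n\equiv1$. If $\iota=0$, let $\varphi_n$ be constant on each $I_\ell$, with equal masses that add up to one. In both cases $\varphi_n$ is even, and $\varphi_n\ge c\epsilon_\ell^{\iota-1}$ on $I_\ell$.

Fix an integer $\kappa\ge\alpha\max_\ell\nu_\ell$. Let $c_{\ell s}(v)$ be the Taylor coefficients of $v^TG'$ at $\omega_\ell$, which are linear in $v$. Rescale $I_\ell$ to $[-1,1]$ and use the equivalence of norms on polynomials of degree at most $\kappa$. This gives
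\[
\int_{I_\ell}\varphi_n|v^TG'|^2\ge c\sum_{s\le\kappa}|c_{\ell s}(v)|^2\epsilon_\ell^{2s+\iota}-C|v|^2\epsilon_\ell^{2\kappa+2}.
\]
The last term is $o(n^{-\alpha})|v|^2$. Sum over $\ell$ and keep only the pairs $(\ell,s)$ with $2s+\iota\le2\nu_\ell\alpha$. For these pairs $s\le\kappa$ and $\epsilon_\ell^{2s+\iota}\ge cn^{-\alpha}$. By the definition of $\alpha$, every $v\ne0$ has $c_{\ell s}(v)\ne0$ for one of them. The sum of $|c_{\ell s}(v)|^2$ over these pairs is therefore a positive definite form in $v$, and (ii) follows.\qed
\end{pf}

\begin{Theo}\label{th:general}
Under Assumptions \ref{as:G} and \ref{as:noise}, fix the module and let $n\to\infty$. Up to constant factors, $J_n^X$ is given by the following table, where $\alpha$ is the exponent of the class $X$.
\[
\begin{array}{l|ccc}
&X=\cI&X=\cW,\ \cE&X=\cN\\ \hline
\gamma<1&n&n&n\\
\gamma=1,\ \alpha<1&n^{\alpha}&n^{\alpha-1/3}&n^{(1+\alpha)/2}\\
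\gamma=1,\ 1\le\alpha<2&n&n^{(1+\alpha)/3}&n\\
\gamma=1,\ \alpha\ge2&n&n&n\\
\gamma>1&n^{\alpha}\gamma^{-n}&n^{\alpha}\gamma^{-n}&1
\end{array}
\]
Moreover, let $\gamma=1$ and consider experiments with $\tr P=O(J_n^X)$. If $X\in\{\cW,\cE\}$ and $\alpha<2$, they have $m\asymp n^{(1+\max(\alpha,1))/3}$. If $X=\cN$ and $\alpha<1$, they have $p\asymp n^{(1+\alpha)/2}$.
\end{Theo}
\begin{pf}
Take $u$ and $\varphi_n$ from Lemma \ref{lem:peak}, and put $H_l=u^TG'G^{l-1}$.

\emph{Step 1: lower bounds for $\cI$, $\cW$ and $\cE$.}
We use \eqref{eq:node}. By \eqref{eq:Qr},
\[
D_i=\sum_{j\in\C,\,j>i}\|H_{j-i}r_i\|^2\quad(i\in\B),\qquad
D_j=\Big\|\sum_{i<j}H_{j-i}r_i\Big\|^2\quad(j\in\C).
\]
Lemma \ref{lem:peak}(i) gives $\|H_lr_i\|\le C\gamma^ll^{-\alpha/2}$. For either kind of node it follows that
\begin{equation}\label{eq:mink}
\sqrt{D_k}\le C\sum_l\gamma^ll^{-\alpha/2},
\end{equation}
where $l$ runs over the lengths of the links at $k$, which are distinct.

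If $\gamma<1$, all $D_k$ are bounded and $\tr P\ge cn$. If $\gamma>1$, consider the node $k=\lceil n/2\rceil$. Its links have length at most $n/2$, so $D_k\le C\gamma^nn^{-\alpha}$, as required.

Let $\gamma=1$. For $\alpha<1$ we have $D_i\le C\sum_{l\le n}l^{-\alpha}$. For $\alpha\ge1$ we have $D_i\le\int(1-h)^{-1}|u^TG'|^2\Phi_{ii}\le C$. In both cases
\begin{equation}\label{eq:Di}
D_i\le Cn^{1-\min(\alpha,1)}\qquad(i\in\B).
\end{equation}
In class $\cI$ the cross terms in $D_j$ vanish, so \eqref{eq:Di} holds at every node. This gives $\tr P\ge cn^{\min(\alpha,1)}$ for that class.

Consider $\cW$ and $\cE$ with $\alpha<2$. Summing \eqref{eq:mink} over $\C$ and grouping the links by their excited end gives $\sum_{j\in\C}\sqrt{D_j}\le Cmn^{1-\alpha/2}$. By convexity, $\sum_{j\in\C}1/D_j\ge p^3/(\sum_{j\in\C}\sqrt{D_j})^2$. Together with \eqref{eq:Di}, this yields
\[
\tr P\ge c\big(m\,n^{\min(\alpha,1)-1}+p^3n^{\alpha-2}m^{-2}\big).
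\]
If $m>n/2$, the first term exceeds the tabulated order by an unbounded factor. Otherwise $p\ge n/2$, and the two terms balance at $m\asymp n^{(1+\max(\alpha,1))/3}$. This gives the tabulated lower bound, and shows that only this order of $m$ can attain it.

For $\alpha\ge2$, use $|\Phi_{ii'}|^2\le\Phi_{ii}\Phi_{i'i'}$ and the Cauchy--Schwarz inequality to get
\[
D_j\le\int|u^TG'|^2\Big(\sum_{i<j}h^{j-i-1}\Phi_{ii}^{1/2}\Big)^2
\le\int\frac{|u^TG'|^2}{1-h}\sum_{i<j}h^{j-i-1}\Phi_{ii}.
\]
Hence $\sum_{j\in\C}D_j\le\sum_i\int(1-h)^{-2}|u^TG'|^2\Phi_{ii}\le Cm$. With \eqref{eq:Di} we obtain $\sum_kD_k\le Cn$, and so $\tr P\ge cn$.

\emph{Step 2: upper bounds for $\cI$, $\cW$ and $\cE$.}
The form $Q$ is linear in $\Phi$. We combine three spectra: $I$, $\varphi_nI$, and the coherent spectrum $\Phi^{\rm coh}$ given by \eqref{eq:design} with $\varphi=\varphi_n$ and $K=\one\one^T$. On $\Omega_n$ we have $g^l\ge\gamma^l/4$ for $0\le l\le n$. By \eqref{eq:QK}, Assumption \ref{as:G} and Lemma \ref{lem:peak}(ii),
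\begin{align}
\Phi=I:&\quad Q\ge c\sum_{\text{links},\ j-i\le3}|x_j-x_i|^2,\label{eq:short}\\
\Phi=\varphi_nI:&\quad Q\ge cn^{-\alpha}\sum_{\text{links}}\gamma^{2(j-i)}|x_j-x_i|^2.\label{eq:long}
\end{align}
For $\Phi^{\rm coh}$ we have $Q=\int\varphi_n\sum_{j\in\C}|z_j|^2$, where $z_j=\sum_{i<j}g^{j-i-1}(f_j-f_i)$. If $\max\B<k<n$, then $z_{k+1}-gz_k=\delta_k^TG'\sum_ig^{k-i}$. When $\gamma=1$ the last sum is at least $m/4$ on $\Omega_n$, so
\begin{equation}\label{eq:coh}
\Phi=\Phi^{\rm coh}:\quad Q\ge cn^{-\alpha}m^2|\delta_k|^2\qquad(\max\B<k<n).
\end{equation}

\emph{The entries equal to $n$.} Take $\B=\{1,3,\dots,2m-1\}$ with $2m\le n$. For odd $k<2m$, the pair $(k,k+1)$ is a link. For even $k<2m$,
\[
\delta_k=(x_{k+2}-x_{k-1})-(x_k-x_{k-1})-(x_{k+2}-x_{k+1}).
\]
So \eqref{eq:short} gives $Q\ge c|\delta_k|^2$ for all $k<2m$. Now let $m=\lfloor n/2\rfloor$ and $\Phi=I$. For odd $n$, the last module is controlled by the links $(n-2,n-1)$ and $(n-2,n)$. Thus $\tr P\le Cn$ for every module $G$.

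\emph{The case $\gamma=1$, $1\le\alpha<2$.} Keep this pattern, with $m=\lceil n^{(1+\alpha)/3}\rceil$ and $\Phi=\frac12(I+\Phi^{\rm coh})$. Using \eqref{eq:coh} for $k\ge2m$ gives $\tr P\le C(m+n^{1+\alpha}/m^2)$, which has the stated order.

\emph{The case $\gamma=1$, $\alpha<1$.} Take a split EMP and let $\Sigma=\sum_{\text{links}}|x_j-x_i|^2$. For $k<m$, write $\delta_k=(x_j-x_k)-(x_j-x_{k+1})$ and average over $j\in\C$ to get $|\delta_k|^2\le2\Sigma/p$. Likewise $|\delta_k|^2\le2\Sigma/m$ for $k>m$. Averaging
\[
\delta_m=(x_{m+1}-x_i)-(x_j-x_i)+(x_j-x_m)
\]
over all links gives $|\delta_m|^2\le6(1/m+1/p)\Sigma$. In class $\cI$, the balanced EMP and \eqref{eq:long} now yield $\tr P\le Cn^\alpha$. In $\cW$ and $\cE$, take $\Phi=\frac12(\varphi_nI+\Phi^{\rm coh})$ and use \eqref{eq:coh} for $k>m$. Then
\[
\tr P\le Cn^\alpha\Big(\frac mp+\frac1m+\frac p{m^2}\Big),
\]
which is $O(n^{\alpha-1/3})$ for $m=\lceil n^{2/3}\rceil$.

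\emph{The case $\gamma>1$.} Take the balanced EMP and $\Phi=\varphi_nI$. Express $\delta_k$ through the links $(k,n),(k+1,n)$ if $k<m$, through $(1,k),(1,k+1)$ if $k>m$, and through $(m,n),(1,n),(1,m+1)$ if $k=m$. All of these have length at least $\max(k,n-k)-1$. By \eqref{eq:long}, $\tr P_k\le Cn^\alpha\gamma^{-2\max(k,n-k)}$. The sum over $k$ is $O(n^\alpha\gamma^{-n})$.

\emph{Step 3: lower bounds for $\cN$.}
For $j\in\C$ we have $D_j=\|u^TG'w_{j-1}\|^2\le C$. So $\tr P\ge cp$, which settles $\gamma>1$.

Next set $\delta_k=u$, and all other increments to zero, in \eqref{eq:Qw}. This gives $\tr P_k\ge1/R_k$, where
\[
R_k=\sum_{j\in\C,\,j>k}\|H_{j-k}w_k\|^2 .
\]
The spectrum of $w_k$ is admissible. If $\gamma<1$, or if $\gamma=1$ and $\alpha\ge1$, Lemma \ref{lem:peak}(i) gives $R_k\le C$, and hence $\tr P\ge cn$. If $\gamma=1$ and $\alpha<1$, it gives $\sum_kR_k\le Cpn^{1-\alpha}$. In that case
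\[
\tr P\ge c\,(p+n^{1+\alpha}/p),
\]
which yields both the tabulated bound and the necessary order of $p$.

\emph{Step 4: upper bounds for $\cN$.}
Let the $\zeta_i$, $i\in\B$, be independent with spectrum $\varphi$. Put $r_1=\zeta_1$ and $r_i=\zeta_i-Gw_{i-1}$, so that $w_i=\zeta_i$ on $\B$. These are open-loop signals, since $w_{i-1}$ is a filtered version of an earlier $\zeta$. By independence, the contributions of the different $\zeta_i$ to \eqref{eq:Qw} add.

If $\gamma>1$, take $\C=\{n\}$ and $\varphi\equiv\gamma^{-2}$, so that all node powers are at most one. Fix $\gamma_1\in(1,\gamma)$ and integrate over $\{g\ge\gamma_1\}$, which contains an interval. This gives $Q\ge c\sum_k\gamma_1^{2(n-k)}|\delta_k|^2$, so $\tr P\le C$.

If $\gamma\le1$, take $\C=\{n-2p+2,\dots,n-2,n\}$ with $2p\le n$, and $\varphi=(1+\varphi_n)/2$. Again all node powers are at most one. Suppose that $i+1\in\C$. The contribution of $\zeta_i$ at node $i+1$ is at least $c|\delta_i|^2$. If $i+3\le n$, its contribution at node $i+3$ is at least $c|\delta_i+\delta_{i+1}|^2$. So $\tr P_k\le C$ for all $k>n-2p$. For $k\le n-2p$,
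\[
Q\ge\sum_{j\in\C}\|\delta_k^TG'G^{j-k-1}\zeta_k\|^2 .
\]
With $p=\lfloor n/2\rfloor$ this case arises only for odd $n$ and $k=1$. Then $3\in\C$, and we obtain $\tr P\le Cn$. When $\gamma=1$ the displayed sum is at least $cpn^{-\alpha}|\delta_k|^2$, so $\tr P\le C(p+n^{1+\alpha}/p)$. For $\alpha<1$, the choice $p=\lceil n^{(1+\alpha)/2}\rceil$ completes the proof.\qed
\end{pf}

The classes $\cI$ and $\cW$ share the same exponent $\alpha$, so the ratio $J_n^\cI/J_n^\cW$ isolates the value of correlation. For every fixed module this ratio is $O(n^{1/3})$. It is unbounded if and only if $\gamma=1$ and $\alpha<2$. The condition $\gamma=1$ includes the familiar case of a low-pass module with unit static gain and no resonance.

\begin{Ex}
Consider the first-order structure $G=b/(q+a)$ simulated by \citet{MB21b}, with both parameters unknown. Let $0<a<1$ and $b=1-a$. Then $\gamma=1$, and there is a single peak, at $\omega=\pi$, with $\nu_1=1$. The numerator of $u^TG'$ is an arbitrary polynomial of degree at most one, so the largest order of vanishing is one. Thus $\alpha=3/2$ for $\cI$ and $\cW$, and $\alpha=1$ for $\cE$. Consequently
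\[
J_n^\cI\asymp n,\qquad J_n^\cW\asymp n^{5/6},\qquad J_n^\cE\asymp n^{2/3}.
\]
\end{Ex}

\section{Cascades with a given number of nodes}\label{sec:fixed}

The constants in Theorem \ref{th:general} depend on the module. If we fix $n$ and vary the module, correlation can be worth much more than $n^{1/3}$.

\begin{Theo}\label{th:fixed}
Under Assumptions \ref{as:G} and \ref{as:noise}, $J_n^\cI\le(n-1)J_n^\cW$. For every odd $n\ge3$, the supremum of $J_n^\cI/J_n^\cW$ over first-order modules with one unknown gain is at least $(n-1)/2$.
\end{Theo}
\begin{pf}
In class $\cW$ we have $\Phi\preceq(\tr\Phi)I=mI$. Since $Q$ is linear and monotone in $\Phi$, and $m\le n-1$, the first claim follows.

Let $n=2t+1$. Take $G(q,\theta)=\theta G(q)$ with $\theta^0=1$ and
\[
G(q)=1+\frac{\epsilon\beta}{q-1+\epsilon},\qquad\epsilon=\beta^{-n},\qquad\beta\to\infty .
\]
Then $G'=G$. On the unit circle $|q-1+\epsilon|^2$ is comparable to $\epsilon^2+\omega^2$. So for each fixed $l\ge1$, the integral $\int|G-1|^{2l}$ is comparable to $\epsilon\beta^{2l}=\beta^{2l-n}$. Consequently $G^l\to1$ in $L^2$ for $l\le t$, whereas $\int|G|^{2l}\to\infty$ for $l>t$.

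In any minimal EMP the middle node $t+1$ has at most $t$ links, all of length at most $t$. In class $\cI$ this gives $D_{t+1}\le t+o(1)$. Two modules are adjacent to that node, so $\liminf J_n^\cI\ge2/t$.

Now take the split EMP with $m=t$, and $\Phi=(1-\rho)I+\rho\one\one^T$ with a fixed $\rho\in(0,1)$. Consider the set of $x$ with $x_1=0$ and $Q\le1$. The links $(i,n)$ with $i\le t$ and $(1,j)$ with $j\ge t+2$ have length greater than $t$, and they connect all nodes except $t+1$. The independent part of $\Phi$ therefore forces $x_k\to0$ for all $k\ne t+1$, uniformly on this set. The common part, observed at node $t+1$, gives
\[
\rho\int\Big|\sum_{i\le t}(x_{t+1}-x_i)G^{t+1-i}\Big|^2\le1 .
\]
Hence $x_{t+1}^2\le1/(\rho t^2)+o(1)$. By \eqref{eq:var}, $P_k$ is the supremum of $\delta_k^2$ on the set, so $\limsup J_n^\cW\le2/(\rho t^2)$. Letting $\rho\to1$ gives $\liminf J_n^\cI/J_n^\cW\ge t$.\qed
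\end{pf}

The excitations in this proof need no knowledge of the module. Each one mixes a private white signal with a common one.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab:num} evaluates \eqref{eq:split} and \eqref{eq:exact} for $G=\theta q^{-1}$ and $\theta^0=1$, for which every $a_X$ equals one. For class $\cW$ we use a split EMP and the simple suboptimal matrix $K=\frac23I+\frac13\one\one^T$. For class $\cN$, the balanced experiment is scaled to variance $2/n$ per excitation so that it respects the limit.

\begin{table}[h]
\centering
\caption{Trace of $P$ for the balanced EMP with independent excitations and for correlated designs.}\label{tab:num}
\begin{tabular}{r|cc|cc}
\toprule
&\multicolumn{2}{c|}{Unit excitation power}&\multicolumn{2}{c}{Unit node power}\\
$n$&balanced&correlated&balanced&optimal\\ \midrule
8&3.44&3.20 ($m=3$)&13.75&5.50 ($p=2$)\\
100&3.96&1.64 ($m=26$)&197.98&26.14 ($p=7$)\\
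1000&4.00&0.75 ($m=140$)&1998.00&87.41 ($p=22$)\\
\bottomrule
\end{tabular}
\end{table}

Under the excitation limit, the improvement for this module is small in short cascades. Under the node limit it is already a factor of $2.5$ with eight nodes.

\section{Conclusion}\label{sec:concl}

We have determined the best accuracy of a minimal EMP for a cascade of identical modules and equal sensor noise, when the excitations are designed together with the pattern. The constants are sharp for all-pass modules, and the order is sharp for every fixed stable rational module. The symmetry between excitations and measurements depends on the independence of the excitations. Without independence, a long all-pass cascade needs few excitations if actuator power is limited, and few measurements if node power is limited.

These results concern the asymptotic covariance at the true parameters. They do not say how many samples are needed to reach it, or how precise a preliminary model must be to build the excitations. The factor of two between the bounds in Theorem \ref{th:fixed} also remains open.

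\end{document}
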